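# Sharp Lower Bounds for Combinatorial Multi-Armed Bandits with Smooth Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial multi-armed bandit, an agent repeatedly plays $K$ out of $m$ arms, sees their outcomes, and is rewarded by a known function of their means. Merlis and Mannor (2020) proved regret lower bounds for general smooth rewards. Their comparison with the Gini-weighted smoothness $\gamma_g$ requires monotonicity and loses logarithms of $K$ and of the means. We determine the worst-case regret of every continuously differentiable symmetric reward function, monotone or not. We prove the problem-independent lower bound $\Omega(\gamma_g\sqrt{mT})$, which improves the earlier one by a factor of up to order $\sqrt K$, and match it up to a universal constant. For small gaps $\Delta$, we show that the problem-dependent regret is $2(m-K)\Gamma_*\ln T/\Delta$, where $\Gamma_*$ is an explicit signed smoothness parameter. This constant is exact up to rounding of $m-K$. Finally, we give a monotone reward with $\gamma_g^2/\Gamma_*=\Theta(K)$, so the two regimes are governed by different parameters.

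**Keywords:** Combinatorial Multi-Armed Bandits, Lower Bounds, Minimax Regret, Gini-Weighted Smoothness

## 1. Introduction

Combinatorial Multi-Armed Bandits (CMABs) model repeated decisions that involve several arms at once, such as the links of a route or the items of a recommendation. The agent observes every arm that it selects and competes with the best feasible set. The reward may be nonlinear, as in Probabilistic Maximum Coverage (PMC), and a basic question is how its shape affects the regret.

For monotone rewards, the best general upper bounds depend on the Gini-weighted smoothness $\gamma_g$ (Merlis and Mannor, 2019; Liu et al., 2022). The general lower bounds of Merlis and Mannor (2020) depend on a modified smoothness measure. They related the two for monotone rewards, at a cost of order
$$(1+\ln K)\Big(1+\ln\frac1{\mu_{\min}}+\ln\frac1{1-\mu_{\max}}\Big)$$
in $\gamma_g^2$, where $\mu_{\min}$ and $\mu_{\max}$ are the extreme means in $(0,1)$. They suspected that the dependence on the means was an artefact of the proof. They also asked whether $\gamma_g$ governs non-monotone rewards.

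We settle both questions, and the answers depend on the regime.

For problem-independent regret, $\gamma_g$ is always the right parameter. We prove an $\Omega(\gamma_g\sqrt{mT})$ lower bound without monotonicity and without logarithmic factors (**Theorem 3**). It holds even for independent arms. It is matched by an $O(\gamma_g\sqrt{mT})$ upper bound that holds at every horizon and under arbitrary correlations (**Theorem 4**).

For problem-dependent regret, the right parameter is a signed version of the modified smoothness. We sharpen the earlier lower bound by a factor of at least $16-o(1)$ (**Theorem 1**). We then show that the resulting constant can be attained on every action set (**Theorem 2**). This parameter can be smaller than $\gamma_g^2$ by a factor of order $K$, even for monotone rewards (**Proposition 6**). In this regime, therefore, the loss that depends on the means cannot be removed.

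## 2. Related Work

For the linear reward, Kveton et al. (2015) found the order of the problem-dependent regret. The minimax rate $\sqrt{mKT}$ is attained by the algorithm of Audibert et al. (2014), and Ye et al. (2025) approach it with an index policy. Degenne and Perchet (2016), Perrault et al. (2020) and Zhou et al. (2024) study the effect of covariances. Like them, we express the variance of an estimate through the number of joint observations of each pair of arms.

For general monotone rewards, Merlis and Mannor (2019) obtained a leading term of $O(m\gamma_g^2\ln^2K\ln T/\Delta)$. Liu et al. (2022) removed one factor of $\ln K$, and both factors when the arms are independent. To our knowledge, the lower bounds of Merlis and Mannor (2020) remain the best ones that apply to every smooth reward. Table 1 compares these results with ours.

Our problem-dependent construction uses the action sets of Merlis and Mannor (2020), and for monotone rewards it also uses their arm distributions. Our problem-independent construction is a product of bandit problems, as in Audibert et al. (2014). Maiti et al. (2025) use factors of unequal sizes for linear losses; we choose the sizes from the gradient of the reward.

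Our upper bounds use optimal designs in the style of Kiefer and Wolfowitz (1960); see Wagenmaker et al. (2021) for designs in linear semi-bandits. The strategy of Theorem 2 follows the estimate, plan and test pattern of Graves and Lai (1997) and Lattimore and Szepesvári (2017). The strategy of Theorem 4 uses the log-barrier rule of Foster et al. (2020), which Qin and Zhang (2026) applied to semi-bandits with additive rewards. Its induction over epochs is in the spirit of Simchi-Levi and Xu (2022).

**Table 1.** Lower bounds (LB) and upper bounds (UB), in the notation of Section 3. The first row gives the coefficient of $\ln T/\Delta$ as $\Delta\to0$. The previous upper bounds assume monotonicity.

| Type | Previous LB | Previous UB | Our LB | Our UB |
|---|---|---|---|---|
| Dependent | $\frac18(m-2K)\tilde\Gamma_*$ | $O(m\gamma_g^2\ln K)$ | $2(m-2K+1)\Gamma_*$ | $2(m-K)\Gamma_*$ |
| Independent | $\frac1{32}\sqrt{\tilde\Gamma_*(m-K)T}$ | $\tilde O(\gamma_g\sqrt{mT})$ | $\frac1{12}\gamma_g\sqrt{(m-2K)T}$ | $240\gamma_g\sqrt{mT}$ |

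## 3. Preliminaries and Notations

Write $[n]=\{1,\dots,n\}$. An *instance* consists of a family $\mathcal S$ of $K$-element subsets of $[m]$, called actions, and a distribution $\nu$ on $[0,1]^m$ with mean $\theta$. In round $t$, the agent chooses $S_t\in\mathcal S$ and observes the coordinates in $S_t$ of a fresh sample from $\nu$. These coordinates may be correlated. Arms that belong to no action are ignored.

The reward of $S$ is $r(\theta_S)$, where $r:[0,1]^K\to\mathbb R$ is a non-constant symmetric function. This is the index invariance assumption of Merlis and Mannor (2020). We assume throughout that $r$ is continuously differentiable, although Theorems 1 and 3 use only differentiability. The agent knows $r$ and $\mathcal S$.

The gap of $S$ is $\Delta_S=\max_{B\in\mathcal S}r(\theta_B)-r(\theta_S)$, and the *minimal gap* $\Delta$ is the smallest positive gap. If $N_S(T)$ is the number of plays of $S$ in $T$ rounds, the expected regret is $R(T)=\sum_S\Delta_S\,\mathbb E N_S(T)$. A strategy is *consistent* if $R(T)=o(T^\alpha)$ for every $\nu$ and every $\alpha>0$.

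We denote the Kullback–Leibler divergence by $D_{\rm KL}$ and its Bernoulli version by $\mathrm{kl}$. We use the following inequality, with each action regarded as an arm with vector observations.

**Lemma 1 (Garivier et al., 2019).** *For any strategy, any $\nu,\nu'$, and any $[0,1]$-valued function $Z$ of the history of the first $T$ rounds,*
$$\sum_{S}\mathbb E_\nu[N_S(T)]\,D_{\rm KL}(\nu_S,\nu'_S)\ge \mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z).$$

### 3.1 Smoothness Measures

For $\mu\in[0,1]^K$, write $g=\nabla r(\mu)$ and $\sigma_i^2=\mu_i(1-\mu_i)$. Let $\bar\mu_i=\mu_i$ if $g_i\ge0$, and $\bar\mu_i=1-\mu_i$ otherwise. Below, $A$ ranges over the nonempty subsets of $[K]$.

1. The *Gini-weighted smoothness* is given by
$$\gamma^2(\mu)=\sum_i\sigma_i^2g_i^2.$$

2. The *modified smoothness* is
$$\tilde\Gamma(\mu)=\max_A\frac{\tilde V(\mu;A)}{|A|},\qquad \tilde V(\mu;A)=\sum_{i,j\in A}g_ig_j\big(\min\{\mu_i,\mu_j\}-\mu_i\mu_j\big).$$
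In the notation of Merlis and Mannor (2020), $\tilde V(\mu;A)=\tilde\gamma_g^2(\mu;[K]\setminus A)$.

3. The *signed smoothness* is
$$\Gamma(\mu)=\max_A\frac{V(\mu;A)}{|A|},\qquad V(\mu;A)=\sum_{i,j\in A}C_{ij},\qquad C_{ij}=|g_ig_j|\big(\min\{\bar\mu_i,\bar\mu_j\}-\bar\mu_i\bar\mu_j\big).$$

We denote the maxima of $\gamma$, $\tilde\Gamma$ and $\Gamma$ over $\mu$ by $\gamma_g$, $\tilde\Gamma_*$ and $\Gamma_*$. The entries $C_{ij}$ are nonnegative. They are continuous in $\mu$, since $\bar\mu_i$ can jump only where $g_i=0$. Their meaning comes from the classical Fréchet–Hoeffding coupling.

**Lemma 2.** *Every random vector $X\in[0,1]^K$ with mean $\mu$ satisfies $g_ig_j\operatorname{Cov}(X_i,X_j)\le C_{ij}$. Some $\{0,1\}^K$-valued vector with mean $\mu$ attains equality for all $i,j$ simultaneously.*

**Proof.** Put $Y_i=X_i$ if $g_i\ge0$, and $Y_i=1-X_i$ otherwise. Then
$$g_ig_j\operatorname{Cov}(X_i,X_j)=|g_ig_j|(\mathbb EY_iY_j-\bar\mu_i\bar\mu_j),$$
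and $\mathbb EY_iY_j\le\min\{\bar\mu_i,\bar\mu_j\}$. Equality holds for $Y_i=\mathbf 1\{U\le\bar\mu_i\}$, where $U$ is a single uniform variable on $[0,1]$. ∎

## 4. Problem-Dependent Lower Bounds

In this section we identify the worst-case coefficient of $\ln T$ for small gaps. We state the lower bound first, followed by the result that shows it to be sharp.

**Theorem 1.** *Let $m\ge2K$, let $\mu$ satisfy $\Gamma(\mu)>0$, and let $A$ attain the maximum in $\Gamma(\mu)$. For every $\epsilon\in(0,1)$ and every small enough $\Delta>0$, there is an instance with minimal gap $\Delta$, whose optimal action has means $\mu$, on which every consistent strategy satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ \ge\ (2-\epsilon)\,|A|\Big\lfloor\frac{m-K}{|A|}\Big\rfloor\frac{\Gamma(\mu)}{\Delta}\ \ge\ (2-\epsilon)\frac{(m-2K+1)\Gamma(\mu)}{\Delta}.$$

**Theorem 2.** *For every action set $\mathcal S$ and every $\epsilon>0$, there is a consistent strategy such that, for every $\nu$ with minimal gap $\Delta$,*
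$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\frac{2(m-K)\max_{S\in\mathcal S}\Gamma(\theta_S)+\epsilon}{\Delta}+C,$$
*where $C$ depends only on $r$, $m$ and $\epsilon$.*

For an instance, consider the infimum of $\limsup_T R(T)/\ln T$ over consistent strategies. Let $c(\Delta)$ be the supremum of this quantity over instances with minimal gap $\Delta$. The two theorems give the following.

**Corollary 1.** *If $m\ge 2K$, then*
$$2(m-2K+1)\Gamma_*\le\liminf_{\Delta\to0}\Delta\, c(\Delta)\le\limsup_{\Delta\to0}\Delta\, c(\Delta)\le2(m-K)\Gamma_*.$$
*If $\Gamma_*$ is attained by a set $A$ whose size divides $m-K$, then $\Delta\,c(\Delta)\to2(m-K)\Gamma_*$.*

For the linear reward, $\Gamma_*=K/4$, so the limit is $K(m-K)/2$ whenever $K$ divides $m$. For the one-item PMC reward $1-\prod_i(1-\mu_i)$, Proposition 5 and inequality (8) below give $\Gamma_*\le\gamma_g^2\le1/4$. Equality holds at $\mu=(\frac12,0,\dots,0)$ with $|A|=1$, so the limit is $(m-K)/2$.

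**Proof of Theorem 1.**

**Step 1: A family of instances.** Write $V=V(\mu;A)$ and $n=\lfloor(m-K)/|A|\rfloor$. Take $K-|A|$ common arms, with deterministic outcomes $(\mu_i)_{i\notin A}$, and $n+1$ disjoint blocks of $|A|$ arms. This uses $K+n|A|\le m$ arms. For $j=0,\dots,n$, action $S_j$ consists of the common arms and block $j$. The blocks are independent.

Let $P_0$ be the law of $X_A$ for the extremal vector of Lemma 2, and let $F(x)=\sum_{i\in A}g_i(x_i-\mu_i)$. Under $P_0$, the variable $F$ is bounded, with mean zero and variance $V$. For small $|u|$, define the law $P_u$ by $dP_u=(1+uF)\,dP_0$. We give block $0$ the law $P_0$ and every other block the law $P_{-u}$, where $u>0$.

**Step 2: The gap and the divergence.** Under $P_u$, coordinate $i\in A$ has mean $\mu_i+u\operatorname{Cov}_{P_0}(X_i,F)$. Let $h(u)$ be the reward of an action whose block has law $P_u$. By the chain rule, $h'(0)=\operatorname{Var}_{P_0}F=V$. Hence, as $u\downarrow0$,
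$$\Delta=h(0)-h(-u)=uV+o(u),$$
$$D_{\rm KL}(P_{-u},P_0)=\mathbb E_{P_0}\big[(1-uF)\ln(1-uF)\big]=\tfrac12u^2V+O(u^3).$$
For all small $u$, therefore, $\Delta>0$ and $\Delta^2/D_{\rm KL}(P_{-u},P_0)\ge(2-\epsilon)V$. By continuity of $h$, these values of $u$ produce every small enough gap.

**Step 3: Change of measure.** Fix $j\ge1$ and a small $v>0$. Obtain $\nu'$ by giving block $j$ the law $P_v$. Since $h(v)>h(0)$, action $S_j$ is the unique optimum under $\nu'$. Apply Lemma 1 with $Z=N_{S_j}(T)/T$, and use $\mathrm{kl}(p,q)\ge(1-p)\ln\frac1{1-q}-\ln2$. This gives
$$\mathbb E_\nu[N_{S_j}(T)]\,D_{\rm KL}(P_{-u},P_v)\ge\Big(1-\frac{\mathbb E_\nu N_{S_j}(T)}T\Big)\ln\frac{T}{T-\mathbb E_{\nu'}N_{S_j}(T)}-\ln 2 .$$
By consistency, the right-hand side is at least $(1-o(1))\ln T$. Letting $T\to\infty$, then $v\downarrow0$, and summing over $j$, we obtain
$$\liminf_{T\to\infty} \frac{R(T)}{\ln T}\ge \frac{n\Delta}{D_{\rm KL}(P_{-u},P_0)}\ge(2-\epsilon)\frac{nV}{\Delta}.$$
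Finally, $V=|A|\Gamma(\mu)$ and $n|A|\ge m-K-|A|+1\ge m-2K+1$. ∎

The actions in this construction overlap only in the common arms. One might expect more complicated overlaps to produce harder instances, because the arms of one action are then sampled at different rates. The next lemma rules this out and is the main ingredient of Theorem 2.

**Lemma 3.** *Suppose that each action $B$ is sampled a deterministic number $n_B\ge1$ of times. Let $N_i=\sum_{B\ni i}n_B$, and let $\hat\theta_i$ be the average of the $N_i$ observations of arm $i$. Then, for every action $S$, with $g=\nabla r(\theta_S)$,*
$$\operatorname{Var}\Big(\sum_{i\in S}g_i\hat\theta_i\Big)\le\Gamma(\theta_S)\,W_S,\qquad\text{where } W_S=\sum_{i\in S}\frac1{N_i}.$$

**Proof.** Let $N_{ij}\le\min\{N_i,N_j\}$ count the samples that contain both $i$ and $j$. Put $A_u=\{i\in S:1/N_i>u\}$ and $V(\theta_S;\emptyset)=0$. By Lemma 2 and $C_{ij}\ge0$, the variance satisfies
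$$\begin{aligned}\sum_{i,j\in S}g_ig_j\operatorname{Cov}(X_i,X_j)\frac{N_{ij}}{N_iN_j}&\le\sum_{i,j\in S}C_{ij}\min\Big\{\frac1{N_i},\frac1{N_j}\Big\}=\int_0^\infty V(\theta_S;A_u)\,du\\&\le\Gamma(\theta_S)\int_0^\infty|A_u|\,du=\Gamma(\theta_S)W_S.\qquad∎\end{aligned}$$

Roughly speaking, a suboptimal action can thus be rejected once $2\Gamma(\theta_S)W_S\ln T<\Delta_S^2$. Appendix A proves Theorem 2 by constructing one allocation that meets all these constraints at the stated cost.

## 5. Problem-Independent Lower Bounds

We now allow the instance to depend on the strategy and the horizon. Instead of hiding one good block, we hide one good arm for each coordinate of the reward. The number of candidates for a coordinate grows with its contribution to $\gamma^2(\mu)$.

**Theorem 3.** *Let $m>2K$ and $\mu\in[0,1]^K$. There are an action set and a horizon $T_0$ with the following property. For every $T\ge T_0$ and every strategy, there is a distribution with independent Bernoulli arms, under which an optimal action has means $\mu$ and*
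$$R(T)\ge\frac{\gamma(\mu)}{12}\sqrt{(m-2K)T}.$$

**Theorem 4.** *For every action set, Algorithm 1 below satisfies $R(T)\le240\,\gamma_g\sqrt{mT}$ for all $\nu$ and all $T\ge1$.*

**Corollary 2.** *If $m\ge3K$ and $T$ is large enough, then*
$$\tfrac1{21}\gamma_g\sqrt{mT}\le\max_{\mathcal S}\ \inf_{\text{strategies}}\ \sup_\nu R(T)\le240\,\gamma_g\sqrt{mT}.$$

For $m\ge3K$, Merlis and Mannor (2020) proved the lower bound $\frac1{32}\sqrt{\tilde\Gamma(\mu)(m-K)T}$. Since $\gamma^2(\mu)\ge\tilde\Gamma(\mu)$ by Proposition 5, Theorem 3 is at least as strong for every $r$ and $\mu$. Proposition 6 shows that the gain can be of order $\sqrt K$, even after both bounds are maximized over $\mu$.

**Proof of Theorem 3.** We may assume that $\gamma=\gamma(\mu)>0$.

**Step 1: A family of instances.** Put
$$M=m-2K,\qquad m_i=2+\Big\lfloor\frac{M\sigma_i^2g_i^2}{\gamma^2}\Big\rfloor,\qquad\tau=\frac1\gamma\sqrt{\frac M{8T}},\qquad d_i=\tau\sigma_i^2g_i.$$
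Since $\sum_im_i\le m$, we can choose disjoint groups of arms $G_1,\dots,G_K$ with $|G_i|=m_i$. The actions are all sets with one arm from each group.

For $j\in\prod_iG_i$, let $\nu^j$ have independent Bernoulli arms. Arm $j_i$ has mean $\mu_i$, and the other arms of $G_i$ have mean $\mu_i-d_i$. These means lie in $[0,1]$ once $\tau\|g\|_\infty\le1$.

Suppose that an action $S$ misses $j_i$ exactly for $i\in B$. By differentiability at $\mu$,
$$r(\mu)-r(\theta_S)\ge\tau\sum_{i\in B}\sigma_i^2g_i^2-\xi,\tag{1}$$
where $\xi=o(\tau)$ does not depend on $B$. If the sum in (1) vanishes, then $d_i=0$ on $B$ and $r(\theta_S)=r(\mu)$. Otherwise, the right-hand side is positive for large $T$. Thus $\{j_1,\dots,j_K\}$ is optimal for large $T$.

**Step 2: Each hidden arm is often missed.** Fix $i$ and all coordinates of $j$ other than $j_i$. Let $\nu^0$ agree with $\nu^j$ outside $G_i$ and give every arm of $G_i$ the mean $\mu_i-d_i$. It differs from $\nu^j$ only at arm $j_i$. The inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ gives
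$$\mathrm{kl}(\mu_i-d_i,\mu_i)\le\tau^2\sigma_i^2g_i^2\le\frac{m_i}{8T},$$
which also holds trivially when $\sigma_i=0$. Let $N_a$ be the number of rounds in which arm $a$ is played. By Lemma 1 and Pinsker's inequality,
$$\frac{\mathbb E_{\nu^j}N_{j_i}}T\le\frac{\mathbb E_{\nu^0}N_{j_i}}T+\sqrt{\frac{m_i\,\mathbb E_{\nu^0}N_{j_i}}{16T}}.$$
We have $\sum_{a\in G_i}N_a=T$. By Jensen's inequality, the average of the right-hand side over $j_i\in G_i$ is at most $1/m_i+1/4\le3/4$.

**Step 3: Summing over the groups.** By (1) and Step 2, the regret averaged over $j$ is at least
$$\frac{T\tau\gamma^2}4-T\xi=\frac{\gamma\sqrt{MT}}{8\sqrt2}-o(\sqrt T).$$
The error term does not depend on the strategy, and $8\sqrt2<12$. ∎

If $\nabla r$ is $H$-Lipschitz in the Euclidean norm, we may take $\xi=\frac H2\|d\|_2^2$. Then $T\xi\le HM/64$, which makes the error term explicit.

We next describe the matching strategy. For a distribution $p$ on $\mathcal S$ and a function $f$ on $\mathcal S$, write $p(i)=\sum_{S\ni i}p_S$ and $f(p)=\sum_Sp_Sf(S)$. Let $\mathrm{Design}(f)$ be a maximizer of $f(p)+\sum_i\ln p(i)$.

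> **Algorithm 1.** Set $q_0=\mathrm{Design}(0)$. For epochs $k=0,1,\dots$, let $n=2^k$ and $\eta_k=\sqrt{mn}/(14\gamma_g)$, and discard all earlier observations.
>
> 1. Play $n$ actions drawn independently from $q_k$.
> 2. For $t=1,\dots,n$: let $\hat\theta_t$ be the empirical means of this epoch, with value $\frac12$ for unobserved arms. Put $\hat r_t(S)=r(\hat\theta_{t,S})$ and play $S_t\sim p_t=\mathrm{Design}(\eta_k\hat r_t)$.
> 3. Set $q_{k+1}=\frac1n\sum_tp_t$.

Confidence bounds would introduce logarithmic factors, so the analysis in Appendix B uses only second moments. It shows by induction that $q_k$ explores well enough for the normalized squared errors in stage 2 to sum to $O(m)$ in expectation.

## 6. Relations Between Smoothness Measures

Corollaries 1 and 2 involve different parameters. We now compare them, deferring the proofs to Appendix C.

**Proposition 5.** *For every $\mu$,*
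$$\tilde\Gamma(\mu)\le\Gamma(\mu)\le2\tilde\Gamma(\mu)\qquad\text{and}\qquad\Gamma(\mu)\le\gamma^2(\mu)\le K\,\Gamma(\mu).$$
*If $r$ is monotone, then $\Gamma=\tilde\Gamma$.*

Together with Theorem 2, this shows that for $m\ge3K$ the problem-dependent bound of Merlis and Mannor (2020) has the right order for every reward function. Any gap in order between that bound and the Gini-based upper bounds comes from the upper bounds. This gap can be as large as Proposition 5 allows.

**Proposition 6.** *For every $K$, there is a monotone, symmetric, continuously differentiable reward with $\Gamma_*\le3/2$ and $\gamma_g^2\ge15K/64$.*

Merlis and Mannor (2020, Appendix E.1) used geometrically spaced means to separate their measures at a single point. We use the same spacing, but must control $\Gamma$ on the whole cube.

For this reward and $m\ge3K$, the minimax regret is $\Theta(\sqrt{KmT})$. Yet the worst-case coefficient of $\ln T$ is only $O(m/\Delta)$ for small gaps. Hence no general problem-dependent lower bound of order $m\gamma_g^2\ln T/(\Delta\operatorname{polylog}K)$ can hold, even for monotone rewards.

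## 7. Summary and Future Work

For every smooth symmetric reward, we determined the worst-case problem-independent regret up to universal constants. We also determined the leading problem-dependent constant up to rounding. The former is governed by $\gamma_g$ and the latter by $\Gamma_*$. Several questions remain.

**Finite horizons.** Theorem 4 holds at every horizon, but the other theorems are asymptotic. In addition, the gap-free constant $C$ of Theorem 2 can be exponential in $K$.

**Computation.** Our strategies optimize over distributions on $\mathcal S$. They establish that the lower bounds are sharp, and we do not claim that they are efficient.

**Specific action sets.** The upper bounds hold for all action sets, while the lower bounds choose the worst one. A particular action set may admit smaller regret.

## Appendix A. Proof of Theorem 2

Fix $\zeta\in(0,1)$. Write
$$\gamma_\infty=\max_\mu\|\nabla r(\mu)\|_\infty,\qquad s(\theta)=\max_{S\in\mathcal S}\sqrt{2\Gamma(\theta_S)}.$$
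By uniform continuity, there is $\delta\in(0,1]$, depending only on $r$ and $\zeta$, such that $\gamma_\infty\sqrt\delta\le\zeta$ and, whenever $\|x-y\|_2^2\le\delta$,
$$\big|\sqrt{2\Gamma(x)}-\sqrt{2\Gamma(y)}\big|\le\zeta,\qquad|r(x)-r(y)-\nabla r(y)^{\top}(x-y)|\le\zeta\|x-y\|_2.\tag{2}$$

**Lemma 4.** *In the setting of Lemma 3, let $\ell>0$ and suppose that $n_B\ge K\ell/\delta$ for all $B$. With probability at least $1-2(m+|\mathcal S|)e^{-\ell}$, every action satisfies*
$$|r(\hat\theta_S)-r(\theta_S)|\le w_S:=(s(\hat\theta)+3\zeta)\sqrt{\ell W_S}.$$

**Proof.** Note that $\ell W_S\le\delta$. By Hoeffding's inequality, $(\hat\theta_i-\theta_i)^2\le\ell/N_i$ for all $i$, except with probability $2me^{-\ell}$. On this event, $\|\hat\theta_S-\theta_S\|_2^2\le\ell W_S$ for all $S$. By (2), $s(\theta)\le s(\hat\theta)+\zeta$, and linearizing $r$ at $\theta_S$ causes an error of at most $\zeta\sqrt{\ell W_S}$.

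The linear term $\sum_{i\in S}g_i(\hat\theta_i-\theta_i)$ is a sum of independent centered variables, one per sample. Each is bounded in absolute value by $\gamma_\infty W_S$. By Lemma 3 and Bernstein's inequality, except with probability $2e^{-\ell}$, the linear term has absolute value at most
$$\sqrt{2\Gamma(\theta_S)\ell W_S}+\gamma_\infty\ell W_S\le(s(\theta)+\zeta)\sqrt{\ell W_S}.$$
A union bound over $S$ completes the proof. ∎

**Lemma 5.** *Let $\mathcal B\subseteq\mathcal S$ be nonempty, and let $J$ be a set of arms covered by $\mathcal B$. There is a continuous map $d\mapsto a$ from $(0,\infty)^{\mathcal B}$ to itself such that, with $a(i)=\sum_{S\in\mathcal B:\,i\in S}a_S$,*
$$\sum_{i\in S\cap J}\frac1{a(i)}\le d_S\quad\text{for all }S\in\mathcal B,\qquad\sum_{S\in\mathcal B}a_Sd_S=|J|+\zeta.$$

**Proof.** Let $\beta=\zeta/|\mathcal B|$, and maximize
$$\sum_{i\in J}\ln a(i)+\beta\sum_S\ln a_S-\sum_Sa_Sd_S.$$
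This function has a negative definite Hessian. It tends to $-\infty$ at the boundary of the orthant and at infinity. Its maximizer is therefore unique, and it is continuous in $d$ by the implicit function theorem. Stationarity gives
$$\sum_{i\in S\cap J}\frac1{a(i)}+\frac\beta{a_S}=d_S,$$
which proves the first claim. Multiplying by $a_S$ and summing over $S$ proves the second. ∎

**The strategy.** Each action has two separate lists of observations, a *pilot list* and a *test list*. Both are kept across epochs and are extended by playing the action. In epoch $k\ge1$, put $\ell_k=k\ln2+2\ln(k+1)$ and proceed as follows.

1. *Pilot.* Extend every pilot list to length $\lceil\sqrt k\rceil$. From these lists, compute the pooled means $\check\theta$ and the corresponding gaps $\check\Delta_S$. Let $\mathcal B=\{S:\check\Delta_S>k^{-1/8}\}$. Let $J$ consist of the arms that belong only to actions in $\mathcal B$.

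2. *Plan.* For $S\notin\mathcal B$, put $\alpha_S=k$. If $\mathcal B\neq\emptyset$, apply Lemma 5 with $d_S=\check\Delta_S$, and put
$$\alpha_S=\frac{a_S\,(s(\check\theta)+4\zeta)^2}{\min_{B\in\mathcal B}\check\Delta_B}\qquad(S\in\mathcal B).$$
For all $S$, let $n_S=\lceil\ell_k(K/\delta+\alpha_S)\rceil$.

3. *Test.* Extend the test list of $S$ to length $n_S$ if it is shorter. Using only the first $n_S$ entries of each test list, compute $\hat\theta$ and $w_S$ as in Lemma 4, with $\ell=\ell_k$. An action $S$ *survives* if $r(\hat\theta_S)+w_S\ge\max_B\{r(\hat\theta_B)-w_B\}$.

4. *Exploit.* Play each survivor $k^2$ times, and estimate its reward from these fresh samples alone. Then play the survivor with the largest estimate $2^k$ times.

**Analysis.** Fix an instance that has a suboptimal action, since otherwise the regret is zero. Asymptotic notation below may depend on the instance and on $\zeta$. Write $s=s(\theta)$.

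We may regard all lists as independent i.i.d. sequences that are drawn in advance and revealed as needed. The numbers $n_S$ depend only on the pilot lists. Conditionally on those lists, Lemma 4 therefore applies in each epoch. At most $k_T=\lfloor\log_2T\rfloor+1$ epochs begin by round $T$, and $\ell_{k_T}=(1+o(1))\ln T$.

**Step 1: The pilot.** The pilot lists cost $O(\sqrt{\ln T})$ regret. An empirically best action lies outside $\mathcal B$, so $|J|\le m-K$. Lemma 5 then gives $a_S\le mk^{1/8}$. Hence $n_S=O(k^2)$ for every action, whatever the observations.

Let $\mathcal G_k$ be the event that both $\check\theta$ and $\hat\theta$ are within $k^{-1/6}$ of $\theta$ in every coordinate. Each of these estimates uses at least $\sqrt k$ observations, so Hoeffding's inequality gives
$$\Pr(\mathcal G_k^c)\le4m\exp(-2k^{1/6}).$$
On $\mathcal G_k$, we have $|\check\Delta_S-\Delta_S|\le2K\gamma_\infty k^{-1/6}$. For large $k$, it follows that $\mathcal B$ is exactly the set of suboptimal actions. By the continuity in Lemma 5, each suboptimal $S$ has $\alpha_S=\alpha_S^*+o(1)$ uniformly on $\mathcal G_k$. The limits are deterministic and satisfy
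$$\sum_{S:\Delta_S>0}\alpha_S^*\Delta_S\le\frac{(m-K+\zeta)(s+4\zeta)^2}{\Delta}.\tag{3}$$

**Step 2: The test lists.** After epoch $k$, the length of the test list of $S$ is the largest value of $n_S$ so far. For suboptimal $S$, its expectation is at most
$$(K/\delta+\alpha_S^*+o(1))\ell_k+\sum_{j\ge1}O(j^2)\Pr(\mathcal G_j^c),\tag{4}$$
and the series converges.

**Step 3: Exploitation.** Every arm outside $J$ has $N_i\ge k\ell_k$. Thus, on $\mathcal G_k$ and for large $k$, optimal actions have $\ell_kW_S\le K/k$ and $w_S=o(1)$. For suboptimal actions, Lemma 5 gives
$$\ell_kW_S\le\frac Kk+\frac{\check\Delta_S^2}{(s(\check\theta)+4\zeta)^2},\qquad\text{so}\qquad w_S\le\frac{s+3\zeta}{s+4\zeta}\Delta_S+o(1).$$
Since $\hat\theta=\theta+o(1)$ on $\mathcal G_k$, no suboptimal action survives on this event when $k$ is large. The $k^2$ trial plays therefore have bounded total expected regret.

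The last $2^k$ plays of the epoch can be suboptimal in two ways. Either an optimal action fails to survive, which has probability $O(e^{-\ell_k})$ by Lemma 4. Or a suboptimal survivor is preferred to an optimal one, which has probability $O(e^{-ck^2})$ for some $c>0$, by Hoeffding's inequality. Since $\sum_k2^k(e^{-\ell_k}+e^{-ck^2})<\infty$, these plays also have bounded total expected regret.

Combining these bounds with (3) and (4), we obtain
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\frac{(m-K+\zeta)(s+4\zeta)^2}\Delta+\binom mK\frac K\delta(\max r-\min r).$$
In particular, the strategy is consistent. Since $s^2\le2\Gamma_*$, we can choose $\zeta$, depending only on $r,m,\epsilon$, so that the first numerator is at most $(m-K)s^2+\epsilon$. ∎

## Appendix B. Proof of Theorem 4

**Lemma 6.** *If $p=\mathrm{Design}(f)$, then every action $S$ satisfies*
$$\sum_{i\in S}\frac1{p(i)}\le m+f(p)-f(S).$$

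**Proof.** A maximizer exists and has positive marginals. The derivative of the objective towards the point mass at $S$ equals $f(S)-f(p)+\sum_{i\in S}1/p(i)-m'$, where $m'\le m$ is the number of arms in use. At a maximizer, this derivative is nonpositive. ∎

Fix an epoch $k$, and index the rounds of its second stage by $t=1,\dots,n$. Let $N_{t,i}$ be the number of observations of arm $i$ in this epoch before round $t$, including those from stage 1.

Let $M_{t,i}$ be the sum of $(X_i-\theta_i)/\sqrt{\theta_i(1-\theta_i)}$ over these observations. If $\theta_i\in\{0,1\}$, the arm is deterministic and we set $M_{t,i}=0$. Given the past and the chosen action, each increment has mean zero and variance at most one. Define the normalized squared error
$$e_{t,i}=\begin{cases}M_{t,i}^2/N_{t,i}^2&\text{if }N_{t,i}\ge1,\\1&\text{if }N_{t,i}=0.\end{cases}$$

**Lemma 7.** *Every action satisfies $\Delta_S\le\pi\gamma_g\sqrt K$ and*
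$$|\hat r_t(S)-r(\theta_S)|\le2\gamma_g\Big(\sum_{i\in S}e_{t,i}\Big)^{1/2}.$$

**Proof.** Let $\phi(x)=2\arcsin\sqrt x\in[0,\pi]$. The inverse of $\phi$ has derivative $\sqrt{x(1-x)}$ at $\phi(x)$. In the coordinates $\phi(\mu_i)$, the gradient of the reward therefore has norm $\gamma(\mu)$. Consequently,
$$|r(x)-r(y)|\le\gamma_g\|\phi(x)-\phi(y)\|_2,$$
which proves the first claim.

For scalars $x\in[0,1]$ and $y\in(0,1)$, put $z_u=(1-u)y+ux$. Concavity gives $z_u(1-z_u)\ge(1-u)y(1-y)$, so
$$|\phi(x)-\phi(y)|=\int_0^1\frac{|x-y|\,du}{\sqrt{z_u(1-z_u)}}\le\frac{2|x-y|}{\sqrt{y(1-y)}}.$$
Hence $|\phi(\hat\theta_{t,i})-\phi(\theta_i)|\le2\sqrt{e_{t,i}}$ for every observed arm. The same holds for unobserved arms, because $|\phi(\frac12)-\phi(\theta_i)|\le\pi/2<2$. This proves the second claim. ∎

**Lemma 8.** *For every arm $i$, round $t$ and constant $x>0$,*
$$n\,\mathbb Ee_{t,i}\le4\,\mathbb E\frac1{q_k(i)},\qquad\mathbb E\sum_{t=1}^n\mathbf 1\{i\in S_t\}e_{t,i}\le2+2\,\mathbb E\frac x{q_k(i)}+2\,\mathbb E\frac{q_{k+1}(i)}x.$$

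**Proof.** We drop the index $i$ from $N$, $M$ and $e$. Given the earlier epochs, $N_1$ is binomial with parameters $n$ and $q_k(i)$. Hence
$$\mathbb E\frac n{N_1+1}\le\mathbb E\frac1{q_k(i)}.\tag{5}$$
Stage 1 is non-adaptive, so $\mathbb E[e_1\mid N_1]\le1/\max\{N_1,1\}$.

Let $Y_t=e_t+1/\max\{N_t,1\}$, which changes only when the arm is played. If the arm is played and $N_t\ge1$, the conditional mean of $Y_{t+1}$ is at most
$$\frac{M_t^2+1}{(N_t+1)^2}+\frac1{N_t+1}\le Y_t.$$
If it is played and $N_t=0$, this mean is at most $2=Y_t$. Thus $Y_t$ is a supermartingale, and $\mathbb Ee_t\le\mathbb EY_1\le\mathbb E[4/(N_1+1)]$. The first claim follows from (5).

Next, let $Z_t=e_t\max\{N_t,1\}\ge0$, so that $\mathbb EZ_1\le1$. If the arm is played and $N_t\ge1$, the conditional mean of $Z_t-Z_{t+1}$ is at least
$$\frac{M_t^2}{N_t}-\frac{M_t^2+1}{N_t+1}\ge\frac{e_t}2-\frac1{N_t+1}.$$
If it is played and $N_t=0$, this mean is nonnegative, so the last bound still applies. Let $L$ be the number of plays of the arm in stage 2. Summing over $t$ gives
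$$\mathbb E\sum_t\mathbf 1\{i\in S_t\}e_t\le2+2\,\mathbb E\sum_{u=N_1+1}^{N_1+L}\frac1u\le2+2\,\mathbb E\Big[\frac{nx}{N_1+1}+\frac L{nx}\Big],$$
where the last step splits the sum at $u=nx$. The second claim follows from (5) and $\mathbb EL=n\,\mathbb Eq_{k+1}(i)$. ∎

**Proof of Theorem 4.** For a distribution $p$ on $\mathcal S$, write $\Delta(p)=\sum_Sp_S\Delta_S$. We prove by induction on $k$ that
$$\mathbb E\sum_{i\in S}\frac1{q_k(i)}\le2(m+\eta_k\Delta_S)\quad\text{for all }S\in\mathcal S.\tag{6}$$
Lemma 6 gives the case $k=0$. Assume (6) for some $k$, and write
$$\eta=\eta_k,\qquad U_S=m+\eta\Delta_S,\qquad\rho=\eta\,\mathbb E\Delta(q_{k+1}).$$

**Step 1: Estimation errors.** By Lemma 8 and (6), $n\,\mathbb E\sum_{i\in S}e_{t,i}\le8U_S$ for every fixed action $S$.

For the played actions, we compare with the deterministic distribution $p^*=\mathrm{Design}(S\mapsto-\eta\Delta_S)$. Lemma 6 gives
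$$\sum_{i\in S}\frac1{p^*(i)}\le U_S-\eta\Delta(p^*).$$
Taking $S$ optimal shows that $\eta\Delta(p^*)\le m$. Averaging (6) over $S\sim p^*$, and the last display over $S\sim q_{k+1}$, yields
$$\mathbb E\sum_i\frac{p^*(i)}{q_k(i)}\le4m,\qquad\mathbb E\sum_i\frac{q_{k+1}(i)}{p^*(i)}\le m+\rho.$$
We apply Lemma 8 with $x=p^*(i)$ and sum over $i$ to get
$$\mathbb E\sum_t\sum_ip_t(i)e_{t,i}=\mathbb E\sum_t\sum_{i\in S_t}e_{t,i}\le12m+2\rho.$$

**Step 2: The induction step.** Lemmas 6 and 7, together with Jensen's inequality, give for each $t$ and $S$
$$\sum_{i\in S}\frac1{p_t(i)}+\eta\Delta(p_t)\le U_S+2\gamma_g\eta\bigg[\Big(\sum_{i\in S}e_{t,i}\Big)^{1/2}+\Big(\sum_ip_t(i)e_{t,i}\Big)^{1/2}\bigg].$$
Average over $t$ and take expectations. We use the convexity of $1/x$ on the left and the concavity of the square root on the right. Since $2\gamma_g\eta=\sqrt{mn}/7$, Step 1 gives
$$\mathbb E\sum_{i\in S}\frac1{q_{k+1}(i)}+\rho\le U_S+\frac17\Big(\sqrt{8mU_S}+\sqrt{m(12m+2\rho)}\Big).$$
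Because $m\le U_S$, the two square roots are at most $3U_S$ and $4U_S+\rho$. Therefore
$$\mathbb E\sum_{i\in S}\frac1{q_{k+1}(i)}+\frac67\rho\le2U_S.\tag{7}$$
As $\eta_{k+1}\ge\eta_k$, this proves (6) for $k+1$.

**Step 3: The regret.** Taking $S$ optimal in (7) gives $\rho\le7m/3$, that is,
$$\mathbb E\Delta(q_{k+1})\le\frac{98}3\gamma_g\sqrt{m/2^k}.$$
Stage 2 of epoch $k$ and stage 1 of epoch $k+1$ have combined expected regret $3\cdot2^k\,\mathbb E\Delta(q_{k+1})\le98\gamma_g\sqrt{m2^k}$. This pair of stages begins at round $3\cdot2^k-1$, so it contributes only if $2^k\le T/2$. The pairs cover every round except the first, whose regret is bounded by Lemma 7. Thus
$$R(T)\le\pi\gamma_g\sqrt K+\frac{98}{\sqrt2-1}\gamma_g\sqrt{mT}\le240\,\gamma_g\sqrt{mT}.\qquad∎$$

## Appendix C. Proofs of the Relations Between the Smoothness Measures

**Proof of Proposition 5.** Applying Lemma 2 to $X_i=\mathbf 1\{U\le\mu_i\}$ gives $\tilde V\le V$. The expression $\min\{x,y\}-xy$ is unchanged when $(x,y)$ is replaced by $(1-x,1-y)$. Hence $V$ and $\tilde V$ agree on $A_+=\{i\in A:g_i\ge0\}$ and on $A_-=A\setminus A_+$. This settles the monotone case.

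By Lemma 2, $\sqrt{V(\mu;A)}$ is the standard deviation of $\sum_{i\in A}g_iX_i$ for the extremal vector. The triangle inequality gives
$$V(\mu;A)\le\tilde\Gamma(\mu)\big(\sqrt{|A_+|}+\sqrt{|A_-|}\big)^2\le2|A|\tilde\Gamma(\mu).$$
It also gives $V(\mu;A)\le(\sum_{i\in A}\sigma_i|g_i|)^2\le|A|\gamma^2(\mu)$. Finally, singletons show that $\Gamma(\mu)\ge\max_i\sigma_i^2g_i^2\ge\gamma^2(\mu)/K$. ∎

For Proposition 6 we need a standard fact. Let $F(y)$ be the probability of an event determined by independent Bernoulli variables with means $y_1,\dots,y_K$. For $y_i\in(0,1)$, the covariance of the event's indicator with the standardized $i$-th variable is $\sqrt{y_i(1-y_i)}\,\partial_iF(y)$. The standardized variables are orthonormal, so Bessel's inequality gives
$$\sum_iy_i(1-y_i)\big(\partial_iF(y)\big)^2\le F(y)(1-F(y))\le\tfrac14.\tag{8}$$

**Proof of Proposition 6.**

**Step 1: The reward.** For $j\in[K]$, put $b_j=4^{-j}$ and call $[b_j,2b_j]$ the $j$-th *window*. The windows are disjoint. Let $h_j$ equal $0$ to the left of window $j$, equal $1$ to its right, and equal $\sin^2\!\big(\frac\pi2(x/b_j-1)\big)$ inside it. Then $h_j$ is continuously differentiable, with
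$$h_j'=\frac\pi{b_j}\sqrt{h_j(1-h_j)}.$$
Let $F_j(y)$ be the probability that at least $j$ of $K$ independent Bernoulli variables with means $y$ equal one. Define
$$r(\mu)=\frac1\pi\sum_{j=1}^K\sqrt{b_j}\,F_j\big(h_j(\mu_1),\dots,h_j(\mu_K)\big).$$
This function is symmetric, monotone and continuously differentiable.

If $\mu_i$ lies in no window, then $g_i=0$. If it lies in window $j$, then $g_i=w_i/\sqrt{b_j}$, where
$$w_i=\sqrt{y_i(1-y_i)}\,\partial_iF_j(y),\qquad y=\big(h_j(\mu_1),\dots,h_j(\mu_K)\big).$$
By (8), the sum of $w_i^2$ over the coordinates in any one window is at most $1/4$.

**Step 2: An upper bound on $\Gamma_*$.** Fix $\mu$ and $A$. Let $A_j$ be the set of $i\in A$ with $\mu_i$ in window $j$, and let $u_j=\sum_{i\in A_j}w_i$. By Cauchy–Schwarz, $u_j^2\le|A_j|/4$. For $i\in A_j$ and $i'\in A_l$,
$$C_{ii'}\le g_ig_{i'}\cdot2\min\{b_j,b_l\}=2\cdot2^{-|j-l|}w_iw_{i'}.$$
The symmetric matrix $(2^{-|j-l|})_{j,l}$ has row sums at most $3$. Hence
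$$V(\mu;A)\le2\sum_{j,l}2^{-|j-l|}u_ju_l\le6\sum_ju_j^2\le\tfrac32|A|,$$
and so $\Gamma_*\le3/2$.

**Step 3: A lower bound on $\gamma_g$.** Take $\mu_j=\frac32b_j$ for all $j$. Then $h_j(\mu_i)$ equals $1$ for $i<j$, equals $\frac12$ for $i=j$, and equals $0$ for $i>j$. Thus $\partial_jF_j=1$ and $w_j=\frac12$. Since $\mu_j\le3/8$,
$$\gamma_g^2\ge\gamma^2(\mu)=\sum_{j=1}^K\frac{\mu_j(1-\mu_j)}{4b_j}\ge K\cdot\frac38\cdot\frac58=\frac{15K}{64}.\qquad∎$$
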